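# Kernel-Free Incentive Design in Strongly Monotone Games, with Minimax Regret $\Theta(\kappa^{2/3})$ in the Potential Case

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A planner uses linear incentives to steer the Nash equilibrium of $n$ agents with private costs to a target. Vasileiou, Zhang and Zhang obtain vanishing average regret by estimating the costs in a known kernel basis. We dispense with the basis and bound the total regret over an infinite horizon. We assume that the game is strongly monotone with a known modulus and that equilibria are observed exactly. Let $r$ be the uncontrolled tracking error and $\kappa$ a condition number, which the planner need not know. One deterministic switching law has total regret $O(\kappa^{2/3}r^2)$ in potential games, uniformly in $n$, and $O(\min\{\kappa,(n\kappa\log(2n\kappa))^{2/3}\}\,r^2)$ in general. No law, even a randomized one, improves on the order $\kappa^{2/3}r^2$ in the worst case. The first bound is therefore minimax optimal, and the second has the optimal exponent for each fixed $n$. Without a potential and for $n\ge\kappa$, the deterministic minimax regret is $\Theta(\kappa r^2)$.**

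## I. INTRODUCTION

In incentive design, a principal announces payments that depend on the actions of self-interested agents, with the aim of moving their equilibrium to a preferred point [1]. Energy pricing [2] and congestion tolling [3] are typical applications. When the agents' costs are private, the right payments must be found by trial, and every trial incurs a tracking error.

Ratliff and Fiez [4] approach this problem by estimating the costs in a known basis of kernel functions. For quadratic games with exactly observed equilibria, Vasileiou, Zhang and Zhang [5, Theorem 3] combine least squares with Gaussian probing and obtain an average regret that tends to zero. Their later work treats polynomial costs and noisy data, with cumulative regret $O(k^{2/3}\log k)$ [6] and $O(k^{1/2}\log k)$ [7] after $k$ rounds. All of these results need a correct finite parametrization. Gradient-type incentive updates [8], [9] need none, but can be slow in ill-conditioned games. In the normalization of Section II, the textbook analysis of the plain gradient update bounds the total regret by $O(\kappa^2)$, and by $O(\kappa)$ in potential games. Anchoring [10], [11] and acceleration [12] improve the number of rounds needed to reach a given accuracy. Regret also charges for the transient, however, and acceleration is known to enlarge transients [13]. We are not aware of an earlier regret bound for these classes of games that is sublinear in $\kappa$.

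This work makes two contributions. First, we give a kernel-free switching law for strongly monotone games. Its total regret is $O(\kappa^{2/3})$ in potential games of any dimension, and $O((n\kappa\log(2n\kappa))^{2/3})$ without a potential (Theorem 3). A small modification also has finite total regret in every game of [5], so the average regret there improves from $o(1)$ to $O(1/k)$ (Corollary 1). Second, we prove lower bounds (Theorems 4 and 5). The exponent $2/3$ is optimal already for one agent, and it is incompatible with accelerated convergence. Without a potential, deterministic laws cannot attain it uniformly in $n$. As in [5], observations are exact throughout. We do not estimate the agents' types or treat the noise models of [6], [7].

## II. PROBLEM FORMULATION AND KERNEL-FREE INCENTIVES

Agent $i\in\{1,\dots,n\}$ chooses $x_i$ in a nonempty closed interval $X_i$, which may be $\mathbb R$, and has the cost
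$$c_i(x,p)=\ell_i(x)+p_ix_i .$$
The nominal cost $\ell_i$ is private, and the planner sets $p_i$. Write $X=\prod_iX_i$ and $F(x)=(\partial\ell_i(x)/\partial x_i)_{i=1}^n$. The game is a *potential game* if $F=\nabla U$ for some function $U$. Examples are games with uncoupled costs, as in [6], and quadratic games $F(x)=Mx$ with $M$ symmetric. Norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1.** *The costs $\ell_i$ are continuously differentiable, and the planner knows a number $\mu>0$ such that $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for all $x,x'\in X$.*

Each incentive $p$ then induces a unique Nash equilibrium $x^*(p)$. It is the point $x\in X$ satisfying
$$\langle F(x)+p,\,x'-x\rangle\ge0\quad\text{for all }x'\in X; \tag{1}$$
see [14, Proposition 1.4.2 and Theorem 2.3.3].

**Assumption 2.** *After issuing $p_k$, the planner observes $x_{k+1}=x^*(p_k)$.*

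For a target $x^d\in X$, the *total regret* is
$$R=\sum_{k=0}^\infty\|x_{k+1}-x^d\|^2 .$$
The average regret $\mathcal R_k$ of [5] is at most $R/k$.

The unknown incentive $p^d=-F(x^d)$ induces $x^d$. Let $r=\|x^*(0)-x^d\|$. We assume $r>0$, since otherwise the planner keeps $p=0$. A *condition number* is any $\kappa\ge1$ such that
$$\|p^d\|\le\kappa\mu r. \tag{2}$$
If $X=\mathbb R^n$ and $F$ is $L$-Lipschitz, then $F(x^*(0))=0$, so (2) holds with $\kappa=L/\mu$. Our upper bounds do not require $F$ to be Lipschitz.

We rescale incentives by $p=-\mu z$ and define
$$G(z)=x^*(-\mu z)-x^d,\qquad z^d=-p^d/\mu .$$
A *query* at $z$ is a round in which the planner issues $-\mu z$. It reveals $G(z)$ and adds $\|G(z)\|^2$ to the regret. We have $\|G(0)\|=r$, $G(z^d)=0$ and $\|z^d\|\le\kappa r$.

A map $T$ is *firmly nonexpansive* if
$$\langle T(z)-T(z'),z-z'\rangle\ge\|T(z)-T(z')\|^2\quad\text{for all }z,z'.$$
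Such maps are monotone and 1-Lipschitz. The class is closed under averaging and contains $z\mapsto c(z-a)$ for $0\le c\le1$. Expanding the square shows that, for every monotone $T$ and $c\ge0$,
$$\|T(z)-T(z')\|\le\|T(z)-T(z')+c(z-z')\|. \tag{3}$$

**Lemma 1.** *Under Assumption 1, $G$ is firmly nonexpansive. In a potential game it is the gradient of a convex function.*

*Proof.* Let $x=x^*(-\mu z)$ and $x'=x^*(-\mu z')$. Adding the two instances of (1) gives
$$\mu\langle z-z',x-x'\rangle\ge\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2.$$
If $F=\nabla U$, then $U$ is strongly convex on $X$. The convex function $f(z)=\max_{x\in X}\{\langle z,x-x^d\rangle-U(x)/\mu\}$ has the unique maximizer $x^*(-\mu z)$, and hence $\nabla f=G$. ∎

### A. Damped momentum for potential games

Given $s\ge1$ and a map $A$, start from $y_0=v_0=0$ and query the points $z_t$ defined by
$$z_t=y_t+v_t,\quad g_t=A(z_t),\quad v_{t+1}=\frac{2s}{2s+1}\Big(v_t-\frac{g_t}{2}\Big),\quad y_{t+1}=y_t+v_{t+1}. \tag{4}$$
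This is a form of Nesterov's momentum iteration [12]. What is new is the estimate below and the tuning it leads to. The main step bounds the total squared change of velocity independently of the distance to the solution.

**Theorem 1.** *Let $A=\nabla f$ be 1-Lipschitz, with $f$ convex and bounded below. Then (4) satisfies $\|v_t\|\le3s\|g_0\|$ for all $t$, and*
$$\sum_{t\ge0}\|g_t\|^2\le64s^2\|g_0\|^2+\frac2s\big(f(0)-\inf f\big). \tag{5}$$

*Proof.* Put $d_t=v_{t+1}-v_t$. Then
$$y_{t+1}=z_t+d_t,\qquad g_t=-2d_t-v_{t+1}/s. \tag{6}$$
For any $h\in\mathbb R^n$, set $u=v_t+sh$ and $u'=v_{t+1}+sh$. Since $g_t-h=-2(u'-u)-u'/s$,
$$\langle g_t-h,u'\rangle=\|u\|^2-\|u'\|^2-\|d_t\|^2-\|u'\|^2/s. \tag{7}$$

*Step 1: velocities.* Smoothness gives $f(y_{t+1})\le f(z_t)+\langle g_t,d_t\rangle+\frac12\|d_t\|^2$. Convexity gives $f(z_t)\le f(y_t)+\langle g_t,v_t\rangle$. Adding these and using (7) with $h=0$ yields
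$$f(y_{t+1})+\|v_{t+1}\|^2\le f(y_t)+\|v_t\|^2-\|v_{t+1}\|^2/s .$$
Therefore
$$\sum_t\|v_{t+1}\|^2\le s\big(f(0)-\inf f\big). \tag{8}$$

*Step 2: changes of velocity.* Let $\tau=4s^2$, and let
$$f_\tau(y)=\min_z\{f(z)+\|z-y\|^2/(2\tau)\}$$
be the Moreau envelope. It is convex and differentiable, $f_\tau\le f$, and $\tau\nabla f_\tau$ is firmly nonexpansive. Moreover, $h=\nabla f_\tau(y)$ satisfies $\nabla f(y-\tau h)=h$ [15, Chapter 12]. Define $W=f-f_\tau\ge0$, $h_t=\nabla f_\tau(y_t)$ and
$$V_t=W(y_t)+\|v_t+sh_t\|^2+s^2\|h_t\|^2 .$$

Fix $t$, take $h=h_t$ in (7), and put $q=y_t-\tau h$. The convex function $\phi(z)=f(z)-\langle h,z\rangle$ is minimized at $q$. The point $y_t-sh=z_t-u$ lies on the segment from $y_t$ to $q$, so $\phi(z_t-u)\le\phi(y_t)$. Convexity and smoothness now give
$$\phi(z_t)\le\phi(y_t)+\langle g_t-h,u\rangle,\qquad \phi(y_{t+1})\le\phi(z_t)+\langle g_t-h,d_t\rangle+\tfrac12\|d_t\|^2 .$$
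Convexity of $f_\tau$ gives $W(y_{t+1})-W(y_t)\le\phi(y_{t+1})-\phi(y_t)$. Combining these three inequalities with (7),
$$W(y_{t+1})+\|u'\|^2\le W(y_t)+\|u\|^2-\tfrac12\|d_t\|^2-\|u'\|^2/s. \tag{9}$$

It remains to replace $h_t$ by $h_{t+1}=h+\Delta$. Firm nonexpansiveness of $\tau\nabla f_\tau$ gives
$$4s^2\|\Delta\|^2\le\langle\Delta,v_{t+1}\rangle=\langle\Delta,u'\rangle-s\langle\Delta,h\rangle.$$
Using this and $s\ge1$,
$$\begin{aligned}
\|u'+s\Delta\|^2+s^2\|h+\Delta\|^2-\|u'\|^2-s^2\|h\|^2
&=2s\langle\Delta,u'\rangle+2s^2\langle\Delta,h\rangle+2s^2\|\Delta\|^2\\
&\le4s\langle\Delta,u'\rangle-6s^3\|\Delta\|^2\\
&\le\frac{2}{3s}\|u'\|^2 .
\end{aligned}$$
Adding this to (9) proves $V_{t+1}\le V_t-\frac12\|d_t\|^2$.

*Step 3: conclusion.* From $f(z)\ge f(0)+\langle g_0,z\rangle$ we get $W(0)\le\tau\|g_0\|^2/2$. Monotonicity of $\nabla f$ between $0$ and $-\tau h_0$ gives $\|h_0\|\le\|g_0\|$. Thus $V_0\le4s^2\|g_0\|^2$, and so
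$$\sum_t\|d_t\|^2\le8s^2\|g_0\|^2,\qquad\|v_t\|^2\le2V_t\le8s^2\|g_0\|^2 .$$
By (6), $\|g_t\|^2\le8\|d_t\|^2+2\|v_{t+1}\|^2/s^2$. Summing and using (8) proves (5). ∎

**Remark.** *In a potential game, take $A=G=\nabla f$. Then $f(0)-\inf f\le\langle G(0),-z^d\rangle\le\kappa r^2$. If $\kappa$ is known, the linear law (4) with $s=\kappa^{1/3}$ therefore has $R\le66\kappa^{2/3}r^2$. Its damping is of order $\kappa^{-1/3}$, whereas the usual accelerated tuning is $\kappa^{-1/2}$. Each agent's incentive depends only on that agent's past responses.*

### B. Extrapolated incentives for general games

Without a potential, we follow the proximal point sequence [16] and predict each point by extrapolating the previous step. The squared prediction errors have a bounded sum. Each prediction is corrected by a center-of-gravity method [17] with Gaussian weights. Such weights are also used for convex body chasing in [18].

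The *correction routine* takes a firmly nonexpansive map $H$, a prediction $b$ and a tolerance $\eta\in(0,1]$. Let $\gamma=\mathcal N(b,\mathbb I)$ and $P_0=\mathbb R^n$. At step $i\ge1$, query the mean $z_i$ of $\gamma$ conditioned on $P_{i-1}$, and put $\xi_i=H(z_i)$. Return $z_i$ if $\|\xi_i\|\le\eta$. Otherwise set
$$P_i=P_{i-1}\cap\{z:\langle\xi_i,z-z_i\rangle\le-\|\xi_i\|^2/2\}.$$

**Lemma 2.** *If $H(q)=0$, the routine terminates, and its queries satisfy*
$$\sum_i\big(1+\|\xi_i\|^2\big)\le6\|q-b\|^2+11n\log(4\sqrt n/\eta).$$

*Proof.* Firm nonexpansiveness gives $\langle\xi_i,q-z_i\rangle\le-\|\xi_i\|^2$. Cuts are made only when $\|\xi_i\|>\eta$, so every $P_i$ contains the ball $B(q,\eta/2)$.

We bound $\pi_i=\gamma(P_i)/\gamma(P_{i-1})$ in two ways. First, a half-space containing the mean of a log-concave distribution has probability at least $1/e$ [19, Lemma 5.12]. Hence $\pi_i\le1-1/e$.

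Second, a Gaussian with identity covariance, conditioned on a convex set, has covariance at most $\mathbb I$ by the Brascamp–Lieb inequality [20]. Its exponential tilts are of the same form. The log moment generating function of any unit linear functional therefore has second derivative at most one. Chernoff's bound at depth $\|\xi_i\|/2$ gives $\pi_i\le\exp(-\|\xi_i\|^2/8)$.

Together these bounds give $1+\|\xi_i\|^2\le11\log(1/\pi_i)$ at every nonterminal query.

By symmetry and Jensen's inequality, $\gamma(B(q,\eta/2))\ge e^{-\|q-b\|^2/2}\gamma(B(b,\eta/2))$. The latter ball contains a cube of side $\eta/\sqrt n$. Thus every partial sum of the terms $\log(1/\pi_i)$ is at most
$$\tfrac12\|q-b\|^2+n\log(\sqrt{2\pi n}/\eta)+\tfrac18 .$$
In particular, the routine terminates. The terminal query contributes at most $2$, and $2+11/8<11\log(4/\sqrt{2\pi})$. ∎

Now let $A$ be firmly nonexpansive and $\nu$-strongly monotone, with $0<\nu\le1/2$ and $\|A(0)\|=1$. Put
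$$S=\Big(\frac n\nu\log\frac{2n}\nu\Big)^{1/3}\ge1,\qquad K=\Big\lceil\frac{64}{\nu S}\Big\rceil,\qquad\varepsilon=\frac1{8\sqrt K}. \tag{10}$$
The *extrapolation routine* first queries $a_0=0$. For $t=1,\dots,K$, it obtains $a_t$ by running the correction routine with tolerance $\varepsilon/2$ and
$$H_t(z)=\frac12\Big(A(z)+\frac{z-a_{t-1}}S\Big),\qquad b_t=a_{t-1}-SA(a_{t-1}).$$

**Theorem 2.** *Let $A$ be as above, and suppose $S^2\le1/\nu$. The extrapolation routine makes finitely many queries, and at least one satisfies $\|A(z)\|\le1/4$. The sum of $\|A(z)\|^2$ over all its queries is at most $CS^2$.*

*Proof.* Each $H_t$ is firmly nonexpansive and $1/(2S)$-strongly monotone. It therefore has a zero $q_t$, and Lemma 2 applies. Put $h_t=A(a_t)$, $\Delta_t=h_t-h_{t-1}$ and $\omega_t=2H_t(a_t)$. Then
$$\|\omega_t\|\le\varepsilon,\qquad a_t-a_{t-1}=-S(h_t-\omega_t),\qquad\|a_t-q_t\|\le S\varepsilon .$$

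Strong monotonicity of $A$ gives $\langle\Delta_t,\omega_t-h_t\rangle\ge\nu S\|h_t-\omega_t\|^2$. We also have
$$2\langle\Delta_t,h_t\rangle=\|h_t\|^2-\|h_{t-1}\|^2+\|\Delta_t\|^2,\qquad 2\langle\Delta_t,\omega_t\rangle\le\tfrac12\|\Delta_t\|^2+2\varepsilon^2.$$
It follows that
$$\|h_t\|^2+\tfrac12\|\Delta_t\|^2+2\nu S\|h_t-\omega_t\|^2\le\|h_{t-1}\|^2+2\varepsilon^2 .$$
Since $1+2K\varepsilon^2\le2$, summation gives
$$\max_t\|h_t\|^2\le2,\qquad\sum_t\|\Delta_t\|^2\le4,\qquad\min_t\|h_t-\omega_t\|^2\le\frac1{\nu SK}\le\frac1{64}.$$
In particular, $\|h_t\|\le1/8+\varepsilon\le1/4$ for some $t$.

Next, $a_t-b_t=-S(\Delta_t-\omega_t)$, so the prediction errors satisfy
$$\sum_t\|q_t-b_t\|^2\le S^2\sum_t(\|\Delta_t\|+2\varepsilon)^2\le9S^2 .$$
For a query $z$ in step $t$, inequality (3) gives $\|A(z)-h_t\|\le2\|H_t(z)\|+\varepsilon$. Hence $\|A(z)\|^2\le8(1+\|H_t(z)\|^2)$. By Lemma 2, the sum over all queries is at most
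$$1+432S^2+88Kn\log(64\sqrt{nK}).$$
Finally, $\nu S\le1$, so $K\le65/(\nu S)\le65/\nu$. The last term is therefore at most $Cn\log(2n/\nu)/(\nu S)=CS^2$. ∎

## III. INCENTIVE DESIGN WITH BOUNDED REGRET

We now combine the two routines into a law that knows neither $\kappa$ nor whether the game has a potential. It uses Tikhonov regularization with decreasing weights, the classical device that also underlies anchoring [10].

The law runs in phases $j=0,1,\dots$, starting from $w_0=0$. Define
$$A_j(z)=\tfrac12\big(G(z)+2^{-j}z\big),\qquad\nu_j=2^{-j-1}.$$
By Lemma 1, $A_j$ is firmly nonexpansive and $\nu_j$-strongly monotone. Phase $j$ begins with a query at $w_j$, which reveals $\rho_j=\|A_j(w_j)\|$. It ends at the first query $z$ such that
$$\|A_j(z)\|\le\rho_j/4, \tag{11}$$
and that query becomes $w_{j+1}$.

If $\rho_j=0$, the phase ends at once. Otherwise the planner works with the normalized map $\hat A(z)=A_j(w_j+\rho_jz)/\rho_j$ in two modes.

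* **Mode 1.** Run (4) on $\hat A$ with $s=\nu_j^{-1/3}$. Its first query is the one at $w_j$. Switch to Mode 2 before query $t$ if $\sum_{i<t}\|g_i\|^2>65s^2$ or $\|v_t\|>3s$.
* **Mode 2.** Restart from $z=0$, with $S$ given by (10) for $\nu=\nu_j$. If $S^2\le1/\nu_j$, run the extrapolation routine on $\hat A$. Otherwise iterate $z\leftarrow z-\hat A(z)$.

**Theorem 3.** *Let Assumptions 1–2 hold, and let $\kappa\ge1$ satisfy (2). The switching law, which depends only on $n$, $\mu$ and $x^d$, satisfies*
$$R\le Cr^2\min\big\{\kappa,\ (n\kappa\log(2n\kappa))^{2/3}\big\}. \tag{12}$$
*In a potential game it satisfies*
$$R\le Cr^2\kappa^{2/3}. \tag{13}$$
*In particular, $x_k\to x^d$ and $\mathcal R_k=O(1/k)$.*

*Proof.* Let $\psi(u)=u^{2/3}$ for a potential game, and $\psi(u)=\min\{u,(nu\log(2nu))^{2/3}\}$ otherwise.

*Step 1: residuals within a phase.* We show that phase $j$ is finite and that
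$$\sum_{z\text{ queried in phase }j}\|A_j(z)\|^2\le B_j\rho_j^2,\qquad B_j=C\psi(2^{j+1})\ge1. \tag{14}$$
Assume $\rho_j>0$. The map $\hat A$ is firmly nonexpansive and $\nu_j$-strongly monotone, with $\|\hat A(0)\|=1$.

If Mode 1 executes query $t\ge1$, then $\|z_t-z_{t-1}\|=\|2v_t-v_{t-1}\|\le9s$. Hence $\|g_t\|\le(\sqrt{65}+9)s$ and $\sum_{i\le t}\|g_i\|^2\le360s^2$. A query that does not end the phase contributes more than $1/16$ to this sum. Mode 1 is therefore finite, and it contributes at most $360\nu_j^{-2/3}\le360\psi(1/\nu_j)$.

In a potential game, $\hat A=\nabla f$ with $f$ being $\nu_j$-strongly convex. Then $f(0)-\inf f\le1/(2\nu_j)=s^3/2$. By Theorem 1, neither switching condition ever holds, so the phase ends in Mode 1.

In Mode 2, Theorem 2 covers the case $S^2\le1/\nu_j$. In the other case, let $g$ and $g+\Delta$ be consecutive values of $\hat A$. Then $-\langle\Delta,g\rangle\ge\max\{\|\Delta\|^2,\nu_j\|g\|^2\}$, and so $\|g+\Delta\|^2\le(1-\nu_j)\|g\|^2$. The iteration reaches (11), and its squared residuals sum to at most $1/\nu_j$. This proves (14).

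*Step 2: regret within a phase.* Let $\zeta_j$ be the zero of $A_j$, so that $G(\zeta_j)=-2^{-j}\zeta_j$. Monotonicity of $G$ between $\zeta_j$ and $z^d$ gives $\|\zeta_j\|\le\|z^d\|$. Monotonicity between $\zeta_j$ and $0$ gives $2^{-j}\|\zeta_j\|\le r$. Hence
$$\|G(\zeta_j)\|\le m_j:=r\min\{1,\kappa2^{-j}\}.$$
By (3),
$$\|G(z)\|\le2\|A_j(z)\|+m_j\quad\text{for every }z. \tag{15}$$

We claim that $\rho_j\le m_j$. Initially $\rho_0=r/2\le m_0$. Since $A_{j+1}=A_j/2+G/4$, inequalities (11) and (15) give the inductive step
$$\rho_{j+1}\le\frac{\rho_j}8+\frac14\Big(\frac{\rho_j}2+m_j\Big)\le\frac{m_j}2\le m_{j+1}.$$
By (11) and (14), phase $j$ has at most $1+16B_j$ queries. By (15), its regret is at most
$$8B_j\rho_j^2+2(1+16B_j)m_j^2\le42B_jm_j^2 .$$

*Step 3: summation.* For $u,t\ge1$, both choices of $\psi$ satisfy
$$t^{2/3}\psi(u)\le\psi(tu)\le t(1+\log_2t)\,\psi(u).$$
Put $t_j=2^{j+1}/\kappa$, so that $m_j=r\min\{1,2/t_j\}$. Then
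$$R\le Cr^2\psi(\kappa)\Big(\sum_{t_j\le1}t_j^{2/3}+4\sum_{t_j>1}\frac{1+\log_2t_j}{t_j}\Big).$$
Both sums are bounded by absolute constants, because $t_{j+1}=2t_j$. ∎

**Remark.** *The branch $O(\kappa)$ of (12) follows from regularization and the plain iteration alone, and we claim no novelty for it. The correction routine uses exact Gaussian centroids, and we make no claim about its computational cost. It is never invoked in a potential game.*

The quadratic games of [5] have $X=\mathbb R^n$ and $F(x)=Mx$, where $M$ is nonsingular with positive diagonal. They need not be monotone. An elementary interpolation step covers them as well.

**Corollary 1.** *Let Assumption 2 hold. A modification of the switching law satisfies (12)–(13) under the hypotheses of Theorem 3. For any choice of its parameter $\mu>0$, it also has $R<\infty$ in every quadratic game just described.*

*Proof.* If an instruction of the switching law is undefined, which can happen only when Assumption 1 fails, let the law repeat its last query forever. For each integer $j$ with $4^j\ge n$, insert the following trial when the regret of the law's own rounds first exceeds $4^jr^2$.

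Query $re_1,\dots,re_n$, where $e_i$ are the coordinate vectors. Form the affine map that agrees with $G$ at these points and at $0$. If it has a unique zero $\hat z$ and $\|\hat z\|\le2^jr$, query $\hat z$. If that query gives $G(\hat z)=0$, repeat it forever. In all other cases resume the law.

Under Assumption 1, $G$ is 1-Lipschitz, so trial $j$ costs at most $(4n+(1+2^j)^2)r^2\le8\cdot4^jr^2$. All trials together cost at most $32/3$ times the regret of the original law.

In a quadratic game, $G$ is affine and invertible, so every trial with $2^jr\ge\|z^d\|$ succeeds. Thus either a trial succeeds, or only finitely many thresholds are crossed. In both cases $R<\infty$. ∎

## IV. WORST-CASE EXAMPLES

Let $\mathcal G(n,\kappa)$ be the class of games on $\mathbb R^n$ in which $F$ is 1-strongly monotone and $\kappa$-Lipschitz, $x^*(0)=0$ and $x^d=e_1$. Here $\mu=r=1$ and (2) holds. Other values of $\mu$ and $r$ follow by rescaling. The planner may know the class and may start from any incentive.

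In the first example, one agent becomes much more responsive beyond an unknown incentive level. Small steps waste rounds, while large steps overshoot that level.

**Theorem 4.** *Let $n\ge1$ and $\kappa\ge64$.*

*(i) Every law, possibly randomized, has $\mathbb E[R]\ge\kappa^{2/3}/100$ in some potential game of $\mathcal G(n,\kappa)$.*

*(ii) Suppose that, in every potential game of $\mathcal G(n,\kappa)$, a deterministic law attains tracking error at most $1/2$ within its first $N\le\kappa/16$ rounds. Then $R\ge\kappa^2/(3072N^2)$ in one of these games.*

*Proof.* For $w\in[0,\infty]$, take uncoupled costs with
$$F_1(x)=\min\{\kappa x_1,\ x_1+(1-1/\kappa)w\},\qquad F_i(x)=x_i\quad(i\ge2).$$
These are potential games in $\mathcal G(n,\kappa)$. Only the first coordinate of $G$ depends on $w$. At a query with first coordinate $u$, it equals
$$g_w(u)=-1+u/\kappa+(1-1/\kappa)(u-w)_+ .$$

Fix a deterministic law and a horizon $N$. Let $u_0,u_1,\dots$ be the first coordinates of its queries in the game $w=\infty$. In the game $w$, the law makes the same queries up to and including the first one with $u_t>w$. Define $\bar u_0=0$ and
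$$\bar u_t=\min\{\kappa/8,\ \max\{0,u_0,\dots,u_{t-1}\}\}.$$
Draw $w$ uniformly from $[0,\kappa/4]$.

Suppose first that $\bar u_N<\kappa/8$. With probability $1/2$ we have $w\ge\kappa/8$, and then each of the first $N$ errors is at least $7/8$. Hence $\mathbb E[R]\ge49N/128$.

Suppose instead that $\bar u_N=\kappa/8$. For $w\in[\bar u_t,\bar u_{t+1})$, query $t$ is the first to exceed $w$, and $g_w(u_t)\ge\bar u_{t+1}-w-1$. Integrating over $w$ and applying Jensen's inequality,
$$\mathbb E[R]\ge\frac4{3\kappa}\sum_{t=0}^{N-1}(\bar u_{t+1}-\bar u_t-1)_+^3\ge\frac{4N}{3\kappa}\Big(\frac\kappa{8N}-1\Big)_+^3. \tag{16}$$

For (i), take $N=\lfloor\kappa^{2/3}/16\rfloor\ge\kappa^{2/3}/32$. Then $\kappa/(8N)-1\ge\kappa^{1/3}$, so (16) is at least $4N/3$. In both cases $\mathbb E[R]\ge49N/128\ge\kappa^{2/3}/100$. For a randomized law, condition on its seed and then average. Some value of $w$ attains the bound.

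For (ii), the hypothesis applied to $w=\infty$ forces $u_t\ge\kappa/2$ for some $t<N$. So (16) applies, and $\kappa/(8N)-1\ge\kappa/(16N)$ gives the claim. ∎

Nesterov's method with its usual tuning halves the error within $O(\sqrt\kappa\log\kappa)$ rounds [12]. By (ii), its worst-case regret is $\Omega(\kappa/\log^2\kappa)$, so it does not attain (13).

The second example shows that, for deterministic laws, (13) cannot extend to all strongly monotone games. Its proof uses a shift-type matrix and Nemirovsky's resisting-oracle technique [21].

**Theorem 5.** *Let $m=\min\{n,\lfloor\kappa/3\rfloor\}\ge3$. Every deterministic law has $R\ge m/8$ in some quadratic game of $\mathcal G(n,\kappa)$.*

*Proof.* Put $a=1/m$ and $\beta=\sqrt{a(1-a)}$. Define the matrix $D$ by
$$De_1=ae_1-\beta e_2,\qquad De_i=\tfrac12(e_i-e_{i+1})\ \ (2\le i<m),\qquad De_i=\tfrac12e_i\ \ (i\ge m).$$
The nonzero columns of $\mathbb I-2D$ are orthonormal. Hence $\|\mathbb I-2D\|\le1$, that is, $\langle z,Dz\rangle\ge\|Dz\|^2$ for all $z$.

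The vector $D^{-1}e_1=m(e_1+2\beta\sum_{i=2}^me_i)$ has norm at most $\sqrt5\,m$. On the invariant subspace $e_1^\perp$ we have $D=(\mathbb I-J)/2$, with $\|J\|\le1$ and $J^m=0$, so the inverse there has norm at most $2m$. By Cauchy–Schwarz, $\|D^{-1}\|\le3m\le\kappa$. For every orthogonal $Q$ with $Qe_1=e_1$, the game $F(x)=QD^{-1}Q^\top x$ therefore lies in $\mathcal G(n,\kappa)$, and $G(z)=QDQ^\top z-e_1$.

The vector $y=e_1+(a/\beta)\sum_{i=2}^me_i$ satisfies $\|y\|^2=2$, $\langle y,e_1\rangle=1$, and $\langle y,De_i\rangle=0$ for $i<m$. Consequently
$$\|Dz-e_1\|^2\ge\tfrac12\quad\text{for }z\in\operatorname{span}(e_1,\dots,e_{m-1}). \tag{17}$$

We choose the orthonormal columns $q_i$ of $Q$ as the law runs, starting from $q_1=e_1$. For $t=1,\dots,\lfloor(m-1)/2\rfloor$, choose $q_{2t}$ so that the $t$-th query lies in $\operatorname{span}(q_1,\dots,q_{2t})$, and then choose $q_{2t+1}$ arbitrarily. Since $D$ is lower bidiagonal, the response depends only on $q_1,\dots,q_{2t+1}$. Any completion of $Q$ is therefore consistent with all the responses. By (17), each of these rounds costs at least $1/2$, and there are at least $m/4$ of them. ∎

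For $\kappa\ge64$, Theorem 4 and the remark after Theorem 1 place the minimax regret over the potential games of $\mathcal G(n,\kappa)$ between $\kappa^{2/3}/100$ and $66\kappa^{2/3}$, for every $n$. Over the whole class, Theorems 3–5 give $\kappa^{2/3+o(1)}$ for fixed $n$, and $\Theta(\kappa)$ for deterministic laws when $n\ge\kappa$. We have not determined whether the logarithm in (12) is necessary, or the exact dependence on $n$ between these two regimes.

## REFERENCES

[1] Y.-C. Ho, P. B. Luh, and G. J. Olsder, "A control-theoretic view on incentives," *Automatica*, vol. 18, no. 2, pp. 167–179, 1982.

[2] J. Li, M. Motoki, and B. Zhang, "Socially optimal energy usage via adaptive pricing," *Electric Power Systems Research*, vol. 235, 110640, 2024.

[3] J. Barrera and A. Garcia, "Dynamic incentives for congestion control," *IEEE Trans. Automatic Control*, vol. 60, no. 2, pp. 299–310, 2015.

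[4] L. J. Ratliff and T. Fiez, "Adaptive incentive design," *IEEE Trans. Automatic Control*, vol. 66, no. 8, pp. 3871–3878, 2021.

[5] G. Vasileiou, L. Zhang, and S. Zhang, "Adaptive incentive design with minimized regret," manuscript.

[6] G. Vasileiou, L. Zhang, and S. Zhang, "Adaptive incentive design with regret minimization," arXiv:2604.05977, 2026.

[7] G. Vasileiou, L. Zhang, and S. Zhang, "A no-regret framework for adaptive incentive design," arXiv:2606.02529, 2026.

[8] S. Chandak, I. Bistritz, and N. Bambos, "Learning to control unknown strongly monotone games," arXiv:2407.00575, 2024.

[9] G. Vasileiou, L. Zhang, and S. Zhang, "Incentive design without hypergradients: A social-gradient method," arXiv:2604.11346, 2026.

[10] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, pp. 957–961, 1967.

[11] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

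[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] H. Mohammadi, S. Samuelson, and M. R. Jovanović, "Transient growth of accelerated optimization algorithms," arXiv:2103.08017, 2021.

[14] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[16] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, no. 5, pp. 877–898, 1976.

[17] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Doklady*, vol. 6, pp. 286–290, 1965.

[18] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2020.

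[19] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.

[20] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Functional Analysis*, vol. 22, no. 4, pp. 366–389, 1976.

[21] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, no. 2, pp. 153–175, 1992.
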